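# Globally Dominated Actions in Linear Fitted-Q Iteration: A Short Proof and the Sharp Count

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the criterion that Lizotte, Bowling and Murphy (2012) use to identify globally dominated actions. The criterion says that an action that is optimal somewhere is also optimal on the boundary of the domain or at a point where many actions tie. Its original proof in general dimension assumes a conjecture about polynomial systems. With $p$ state features and a $q$-dimensional set of preferences, we obtain a tie among $\max(p,q)+2$ actions from one extremal point and the fact that an injective square matrix is invertible. When the $D$ reward weights are independent variables, as in the original proof, a scaling argument gives the published count $p+D+1$ without the conjecture. When the weights must sum to one, the conjecture and the published count are both false, and our count is the best possible.

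**Keywords:** reinforcement learning, multiple rewards, dominated actions, bilinear inequalities, degeneracy

## 1. Introduction

A treatment for a chronic illness is judged on several outcomes, and patients weigh those outcomes differently. The best treatment therefore depends on both the state of the patient and his or her preferences. Lizotte, Bowling and Murphy (2012), henceforth LBM, show how to learn action values for all preferences at once. They then ask which actions are *globally dominated*, meaning optimal for no state and no preference.

To show that an action is not globally dominated, it is enough to exhibit one point where it is optimal. The difficulty is knowing where to look. LBM's answer is to look on the boundary of the domain and at points where many actions tie. This is their Proposition 7, the most general result they prove about domination, and we take it, together with its planar version (their Lemma 5), as their main theorem.

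Their proof follows a solution of a polynomial system until it reaches the boundary, and it needs a conjecture to keep the solution alive along the way. We instead examine a single extreme point of the region where the action is optimal. If too few actions tied there, linear algebra would produce a point of the region that is more extreme still.

## 2. Existing Methods and Our Contributions

The planar criterion is due to Lizotte et al. (2010). Its proof, as given by LBM, combines an enclosure argument in the plane with the geometry of hyperbolas. For higher dimensions, LBM select a largest tie, reduce its equations to a square system, and continue a solution using their Conjecture 6. Lizotte and Laber (2016) later developed fitted-Q iteration for more general preference functions. We know of no other proof of the criterion.

Our tools are familiar from optimization. Fixing one block of variables to obtain a linear problem is standard in bilinear programming (Konno, 1976a), as is writing a quadratic as a bilinear form in two copies of a variable (Konno, 1976b). The closest antecedent of our key step is the fact that a linear program with no strictly feasible point has only degenerate vertices (Im and Wolkowicz, 2023, Theorem 3.1). Lemma 4 is a standard principle of real algebraic geometry (Basu et al., 2006, Chapter 13). We prove everything that we use.

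This paper contributes:

- A one-paragraph unconditional proof of a tie criterion in every dimension, containing LBM Lemma 5.
- A proof of LBM Proposition 7 without its conjecture, under the dimension count used in its original proof.
- Examples showing that, for weights that sum to one, our criterion is sharp and the conjecture is false.

## 3. Background

### 3.1 Problem Framework

There are finitely many actions. The value of action $b$ at state features $\psi\in\mathbb R^p$ and preference $\delta\in\mathbb R^D$ is

$$Q_b(\psi,\delta)=\begin{bmatrix}1&\psi^{\mathsf T}\end{bmatrix}B^b\,\delta, \tag{1}$$

where $B^b$ is a fixed real matrix. The domain is $\Omega=\mathcal S\times\mathcal D$. Here $\mathcal S$ is a bounded $p$-dimensional rectangle, $\mathcal D\subset\mathbb R^D$ is a bounded convex set of dimension $q$, and $p,q\ge1$. Interior and boundary are relative to the affine hull. Taking closures changes neither, so we assume that $\Omega$ is compact.

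We write $x\in\mathbb R^p$ and $y\in\mathbb R^q$ for affine coordinates on the two factors. Each $Q_b(x,y)$ is then *biaffine*: it is affine in either argument when the other is fixed.

An action is *optimal* at a point if no action has greater value there. A *$k$-tuple point* is one where at least $k$ actions are optimal. We fix an action $a$ and let $R\subseteq\Omega$ be the compact set where it is optimal. The criteria of interest all have the following form.

> **$T(k)$:** If $R$ is nonempty, then it contains a boundary point of $\Omega$ or a $k$-tuple point.

### 3.2 The Original Statements

LBM Lemma 5 is $T(3)$ for $p=q=1$. LBM Conjecture 6 says that the solutions of a system $Q_{a_1}=\dots=Q_{a_k}$, when finite in number, vary continuously with its coefficients. LBM Proposition 7 says that this conjecture implies $T(p+D+1)$.

The source uses two conventions for preferences, and we treat both.

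- **Free weights.** The proof of LBM Proposition 7 has $p+D$ independent variables, and the accompanying algorithm searches a $(p+D)$-dimensional domain. This is the case $q=D$.
- **Normalized weights.** The definition of a preference, and LBM Lemma 5, require the entries of $\delta$ to sum to one. Then $q\le D-1$.

With normalized weights the interior has to be the relative one, since otherwise it is empty and the proposition asserts nothing.

## 4. Dominated Actions

We start with the planar case, which already shows the whole idea. The remaining proofs are in Appendix A.

### 4.1 One State Feature, $D=2$ Basis Rewards

Let $p=q=1$, and suppose $R$ is nonempty and misses the boundary. Among the highest points of $R$ in the $(x,y)$-plane, take the rightmost. Some rival ties with $a$ there, or we could move right.

Suppose only one rival does. Along the horizontal line through the point, the advantage of $a$ over this rival is an affine function that vanishes at the point. If its slope is zero, we can again move right. If not, a small step to one side makes $a$ the only optimal action, and from there we can move up. Both are impossible, so the point is a triple point. This proves LBM Lemma 5.

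### 4.2 $p$ State Features, Arbitrary $D$

In higher dimensions the slope becomes a matrix, and the argument is otherwise the same.

**Theorem 1.** *Under either convention, $T(\max(p,q)+2)$ holds.*

No genericity is assumed, and the tie equations may have infinitely many solutions. When $\min(p,q)=1$, the count equals $\dim\Omega+1$. This justifies a recursive search over faces of the kind that LBM propose.

**Corollary 2.** *Let $\mathcal D$ be a polytope and let $\min(p,q)=1$. If $a$ is not globally dominated, then for some $d\ge0$ it is optimal at a $(d+1)$-tuple point in the relative interior of a $d$-dimensional face of $\Omega$.*

This covers two normalized rewards with any number of features, and one feature with any number of rewards. At earlier timepoints, where values are piecewise linear in $\delta$, it applies on each piece.

With free weights, the homogeneity of (1) gives more.

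**Theorem 3.** *With free weights, an action that is optimal somewhere is optimal on the boundary. In particular $T(p+D+1)$ holds, so LBM Proposition 7 is true without its conjecture.*

### 4.3 The Role of the Conjecture

For a set $I$ of actions containing $a$, define the *tie set*

$$Z_I=\{z\in\Omega: Q_b(z)=Q_a(z)\text{ for all }b\in I\}.$$

The original proof invokes the conjecture in order to travel within a tie set to the boundary. For models in which such travel is possible, the criterion needs no polynomial algebra.

**Lemma 4.** *If $R$ is nonempty, it contains a connected component of some nonempty $Z_I$. Hence $T(k)$ holds for any model in which every component of every $Z_I$ with $|I|<k$ meets the boundary.*

With normalized weights, however, a tie set can close up inside the domain, and Theorem 1 cannot be improved.

**Proposition 5.** *For every domain with normalized weights, there is a model (1) in which $T(\max(p,q)+3)$ fails and $a$ is the only optimal action on a nonempty open set. Both properties survive small perturbations of the matrices $B^b$.*

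**Proposition 6.** *With normalized weights, LBM Conjecture 6 is false for every $p\ge1$ and $D\ge2$.*

## 5. Discussion

### 5.1 The Strength of the Result

With free weights, Theorem 3 proves LBM Proposition 7 and removes its conjectural hypothesis.

With normalized weights, the published implication is true only vacuously, by Proposition 6. Its conclusion cannot be proved from any true conjecture, because

$$p+D+1\ \ge\ p+q+2\ \ge\ \max(p,q)+3,$$

so Proposition 5 refutes it. Correcting the count to $\dim\Omega+1=p+q+1$ gives a statement that holds for all models exactly when $\min(p,q)=1$. In every dimension, Theorem 1 is the strongest criterion of the form $T(k)$ that holds for all models.

### 5.2 Consequences for Decision Support

In LBM's schizophrenia example, only one state feature interacts with treatment. The differences between action values therefore have $p=1$, and Corollary 2 applies.

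With two features and three normalized rewards, Proposition 5 gives a six-action model in which a search of the boundary and of all 5-tuple points discards an action that is strictly best for some patients. By Lemma 4, a correct alternative is to test one point from each connected component of each tie set.

## 6. Conclusion

The tie criterion for globally dominated actions follows from choosing an extremal point and counting linear equations. The argument needs no continuity of roots, and for normalized preferences it yields the exact number of tied actions that can be guaranteed, $\max(p,q)+2$.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Suppose $R$ is nonempty and misses the boundary. We use only compactness and biaffinity, which are symmetric in $x$ and $y$, so it suffices to find a $(p+2)$-tuple point in $R$.

Among the points of $R$ with largest $y_1$, choose $(x,y)$ with largest Euclidean norm $\|x\|$. Let $b_1,\dots,b_m$ be the other actions optimal there. All remaining actions are strictly worse than $a$ on a neighbourhood of $(x,y)$ contained in $\Omega$. Since values are affine in $x$, there is a linear map $M:\mathbb R^p\to\mathbb R^m$ with

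$$(Q_a-Q_{b_i})(x+v,\,y)=(Mv)_i,\qquad i=1,\dots,m.$$

If $Mv=0$ for some $v\ne0$, then for small $\varepsilon>0$ both points $(x\pm\varepsilon v,y)$ lie in $R$, and one of $x\pm\varepsilon v$ is longer than $x$. So $M$ is injective. If $m\le p$, then $M$ is square and invertible, and $Mv=(1,\dots,1)$ for some $v$. For small $\varepsilon>0$, action $a$ is then the only optimal action at the interior point $(x+\varepsilon v,y)$. It remains optimal when $y_1$ is increased slightly, contradicting the choice of $y_1$. Hence $m\ge p+1$. ∎

### A.2 Proof of Corollary 2

Take a face $F$ of least dimension $d$ that meets $R$, allowing $F=\Omega$. Then $R$ misses the relative boundary of $F$. If $d=0$, we are done.

The face is a product of a face of $\mathcal S$ and a face of $\mathcal D$. If both have positive dimension, their dimensions are $1$ and $d-1$, and the argument of A.1 applied to $F$ gives a $(d+1)$-tuple point.

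Otherwise all values are affine on $F$, so $R\cap F$ is a polytope. At any vertex of it, at least $d$ defining inequalities are tight. None comes from a facet of $F$, so at least $d$ rivals tie with $a$. ∎

### A.3 Proof of Theorem 3

Let $(\psi,\delta)\in R$. If $\delta=0$, all values vanish for every $\psi$, and we may move $\psi$ to the boundary of $\mathcal S$.

Otherwise take the largest $t\ge1$ with $t\delta\in\mathcal D$. Since $q=D$, the point $(\psi,t\delta)$ is on the boundary. All values have been multiplied by $t>0$, so $a$ is still optimal. ∎

### A.4 Proof of Lemma 4

Choose a point of $R$ whose set $I$ of optimal actions is as large as possible. At every point of $Z_I\cap R$ the actions in $I$ are optimal, so by maximality all others are strictly worse. Thus $Z_I\cap R$ is open in $Z_I$. It is also closed and nonempty, so it contains a component of $Z_I$.

If $|I|\ge k$, this component consists of $k$-tuple points. If $|I|<k$, it meets the boundary under the stated hypothesis. ∎

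### A.5 Proof of Proposition 5

Because the entries of $\delta$ sum to one, every affine function of $y$ is the restriction of a linear function of $\delta$. Every biaffine function therefore has the form (1).

Exchanging the roles of $x$ and $y$ if necessary, assume $p\ge q$. Translate and scale the coordinates so that the ball $\|x\|^2+\|y\|^2\le p+2$ lies in the interior of $\Omega$. Put $y_i=0$ for $q<i\le p$, and define $2p+2$ actions by

$$Q_a=0,\qquad Q_0=x^{\mathsf T}y-1,\qquad Q_{i,\pm}=\pm(x_i-y_i)-1\quad(i=1,\dots,p).$$

Near the origin, $a$ is the only optimal action. On $R$ we have $|x_i-y_i|\le1$ and $x^{\mathsf T}y\le1$, so

$$\|x\|^2+\|y\|^2=\|x-y\|^2+2x^{\mathsf T}y\le p+2.$$

Thus $R$ misses the boundary. Since $Q_{i,+}+Q_{i,-}<2Q_a$ everywhere, at most one action from each pair ties with $a$ at any point. Counting $a$ and action $0$, at most $p+2$ actions are optimal at any point of $R$. So $T(p+3)$ fails.

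These conclusions rest on finitely many strict inequalities on compact sets:

- $Q_a>\max_{b\ne a}Q_b$ at the origin;
- $Q_a<\max_{b\ne a}Q_b$ on the boundary;
- $Q_{i,+}+Q_{i,-}<2Q_a$ on $\Omega$, for each $i$.

All of them persist under small perturbations. ∎

This example also locates the step at which continuation fails. For $p=q=2$, the actions $a$, $0$, $(1,+)$ and $(2,+)$ tie on the closed curve

$$x=y+(1,1),\qquad (y_1+\tfrac12)^2+(y_2+\tfrac12)^2=\tfrac32,$$

which never reaches the boundary.

### A.6 Proof of Proposition 6

Take $q=D-1$ and place the origin in the interior of $\Omega$. Consider the square system

$$x_1-y_1=0,\qquad x_1y_1-c=0,\qquad x_i=0\ \ (2\le i\le p),\qquad y_j=0\ \ (2\le j\le q).$$

The left-hand sides are biaffine. As in A.5, they are therefore values of actions, and the system says that these actions tie with an action of value zero.

The system reduces to $y_1^2=c$, so it has finitely many solutions for every $c$. The origin solves it when $c=0$, but there is no real solution when $c<0$. The solutions therefore do not vary continuously with $c$.

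Admitting complex solutions does not rescue the conjecture as stated, since it allows any number of equations. After we append $x_1=0$, there is one complex solution for $c=0$ and none for $c\ne0$. ∎

## References

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

H. Im and H. Wolkowicz. Revisiting degeneracy, strict feasibility, stability, in linear programming. arXiv:2203.02795, version of January 2023.

H. Konno. A cutting plane algorithm for solving bilinear programs. *Mathematical Programming*, 11:14–27, 1976a.

H. Konno. Maximization of a convex quadratic function under linear constraints. *Mathematical Programming*, 11:117–127, 1976b.

D. J. Lizotte, M. Bowling, and S. A. Murphy. Efficient reinforcement learning with multiple reward functions for randomized controlled trial analysis. In *Proceedings of the 27th International Conference on Machine Learning*, pages 695–702, 2010.

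D. J. Lizotte, M. Bowling, and S. A. Murphy. Linear fitted-Q iteration with multiple reward functions. *Journal of Machine Learning Research*, 13:3253–3295, 2012.

D. J. Lizotte and E. B. Laber. Multi-objective Markov decision processes for data-driven decision support. *Journal of Machine Learning Research*, 17(210):1–28, 2016.
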